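# Reusable Preconditioners for ERM Need Quadratically Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $A\in\mathbb R^{n\times d}$ and losses with $1/M\le\psi_i''\le M$, we ask how large a summary of the data must be to precondition $\min_x\sum_i\psi_i(a_i^\top x)-b^\top Ax$ for all label vectors $b$ at once. For regression, $\tilde O(d)$ rows suffice, and the solver of Agarwal, Kakade, Kidambi, Lee, Netrapalli and Sidford rests on this fact. Their ERM solver instead draws $\tilde O(dM^4)$ fresh examples in every iteration. We show that in high dimension no summary of comparable size can replace the fresh samples. When $d$ exceeds a fixed power of $M$, the optimal size of a summary that halves the error with $T\le M$ gradient evaluations near the starting point is, up to logarithmic factors in both resources,
$$d^2M^2/T^3 .$$
The lower bound holds for arbitrary bit strings, randomized solvers, a single loss, and rows with five nonzero entries. The upper bound uses a leverage score sample and a new solver. We also show that approximating the Hessian everywhere within a factor $K$ takes $\Omega(d^2M^2/K)$ bits, so methods built on such approximations cannot attain the optimal trade-off.

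## 1 Introduction

A leverage score sample of $\tilde O(d)$ rows of $A$ preconditions every regression problem $\min_x\|Ax-b\|_2^2$. It is drawn once and serves all right-hand sides and starting points, including those chosen after the sample is seen. Agarwal et al. [AKK+17] use such a sample to replace $n$ by $d$ in the condition number term of accelerated regression. They then extend their method to empirical risk minimization (ERM).

**Definition 1 (ERM).** Let $M\ge2$. A *data set* consists of $n$ *examples* $(a_i,\psi_i)$. The $a_i$ are the rows of a matrix $A\in\mathbb R^{n\times d}$ of rank $d$, and each $\psi_i:\mathbb R\to\mathbb R$ satisfies $1/M\le\psi_i''\le M$. For labels $b\in\mathbb R^n$, put
$$F(x)=\sum_{i\in[n]}\psi_i(a_i^\top x),\qquad F_b(x)=F(x)-b^\top Ax .$$
Let $x_*$ minimize $F_b$, and let $\mathrm{err}(x)=F_b(x)-F_b(x_*)$.

Regression is the case $\psi_i(t)=t^2/2$. For other losses, [AKK+17] draw a new sample at every iterate. They single out preconditioning as the most delicate part of the extension, and ask about the limitations of their techniques. We determine the cost of giving ERM a reusable preconditioner like the one for regression.

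**Definition 2 (Preconditioning Scheme).** A *scheme* maps each data set to a *summary* and specifies a *solver*. The solver receives the summary and a *request* $(b,x_0)$, and may evaluate $F_b$ and $\nabla F_b$ at adaptively chosen points. For every request, it must output $\hat x$ with $\mathrm{err}(\hat x)\le\frac12\mathrm{err}(x_0)$, with probability at least $2/3$ over its own coins.

Each evaluation is one pass over the data. All other computation is free. The summary may be constructed at random, but one outcome must serve all requests.

**Definition 3 (Regularity Parameters).** Write $\|x\|_A=\|Ax\|_2$. A scheme is *$\Lambda$-local* if it evaluates only points with $\|x-x_0\|_A\le\Lambda\|x_*-x_0\|_A$. A request is *$R$-bounded* if $\|x_0\|_A\le R$ and $1/R\le\mathrm{err}(x_0)\le R$.

Any method that only evaluates points of error at most $M^{O(1)}\mathrm{err}(x_0)$ is $M^{O(1)}$-local.

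### 1.1 Previous Results

For a single request, a sample of size nearly linear in $d$ is enough.

**Theorem 4 ([AKK+17]).** *Fix a request. Given $\nabla F_b(x_0)$ and $\tilde O(dM^4)$ examples sampled by leverage scores independently of the request, one can halve the error with probability at least $1/2$.*

Two kinds of reusable preconditioner are standard. The first is a spectral approximation of $A^\top A$ [CLM+15]. With accelerated gradient descent [Nes83], it uses $\tilde O(d)$ rows and $O(M)$ evaluations.

The second is a subsampled objective whose Hessian approximates that of $F$ everywhere [SSZ14, HXB+20]. The multiplicative concentration bounds of Hendrikx et al. [HXB+20] lose a factor of the dimension for non-quadratic losses. Accelerated methods for this setting, including proximal point methods [FGKS15], use a number of evaluations that grows as the square root of the approximation factor. Arjevani and Shamir [AS15] prove a square root lower bound for a class of distributed algorithms whose local functions are given in advance.

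Sparsifiers for the *values* of generalized linear models are well studied [JLLS24, AMOP26]. The iterative refinement of Jambulapati et al. [JLLS24] sparsifies the Bregman divergence at the current point, so it too builds a new sparsifier at each step. Memory–query trade-offs such as [MNS26] restrict the solver's working memory, which is unlimited here. The distinction between serving each query and serving all queries is familiar from sketching [ACK+16]. We know of no earlier lower bound on the size of a scheme that is superlinear in $d$ for sparse rows.

### 1.2 Our Results

*Can the fresh samples in Theorem 4 be replaced by one summary of size $d\cdot\mathrm{poly}(M)$?* For local solvers they cannot. Throughout, $c$ and $C$ are positive absolute constants that may change between statements.

**Theorem 5 (Lower Bound).** *Let $\Lambda\ge2$, $d\ge(M\Lambda)^C$ and $1\le T\le cM/\log^2(M\Lambda)$. There is a family of data sets on which every $\Lambda$-local scheme that serves all $d^C$-bounded requests with $T$ evaluations needs summaries of*
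$$\Omega\!\left(\frac{d^2M^2}{T^3\log^5(M\Lambda)}\right)$$
*bits. All examples have the same loss. There are at most $d^C$ rows, each with at most five nonzero entries, which are integers of magnitude at most $d^C$.*

**Theorem 6 (Matching Upper Bound).** *Let $d\ge M^C$, $R\ge2$, and let $1\le k\le M$ be an integer. There is an $M^{O(1)}$-local scheme for all data sets and all $R$-bounded requests whose summary consists of*
$$O\!\left(\frac{d^2M^2\log(nR)}{k^3}\right)$$
*weighted examples. Its solver is deterministic and makes $O(k\log^3M)$ evaluations.*

On the family in Theorem 5, each weighted example takes $O(\log d)$ bits, so the two bounds match up to logarithmic factors.

The two ends of the trade-off are as follows.

- Polylogarithmically many evaluations per halving, as in [AKK+17], require size $\tilde\Theta(d^2M^2)$.
- Any summary of at most $d^2/M$ bits leaves $\tilde\Omega(M)$ evaluations necessary. Up to logarithms, it is no better than a spectral approximation with $\tilde O(d)$ rows.

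Our last result needs no assumption on the solver. Call $\tilde F$ a *$K$-approximation* of $F$ if $\nabla^2\tilde F(x)\preceq\nabla^2F(x)\preceq K\nabla^2\tilde F(x)$ for all $x$.

**Theorem 7 (Hessian Approximation).** *Let $1\le K\le cM^2$ and $d\ge C\log M$. A summary that determines a $K$-approximation of $F$ needs $\Omega(d^2M^2/K)$ bits in the worst case. This holds for rows with five nonzero entries and a single loss with monotone second derivative. Conversely, if every $\psi_i''$ is monotone, then $O(d^2M^2\log(nM)/K)$ weighted examples determine an $18K$-approximation.*

A method that obtains $T$ evaluations from a $T^2$-approximation therefore needs size $\Omega(d^2M^2/T^2)$. Theorem 6 saves a further factor of about $T$.

These results count evaluations, and we make no claim about running time. The proof of Theorem 5 uses locality in an essential way, although it allows $\Lambda$ to be a small power of $d$. We leave open whether solvers that query arbitrarily distant points can use smaller summaries.

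### 1.3 Our Approach

A starting point has $d$ degrees of freedom. We use them to bring $\Omega(d)$ examples of our choice to the edge of the region where the loss has curvature $M$. All other examples stay deep in the region of curvature $1/M$. A Sauer–Shelah argument, in the multi-valued style of [HL95, DSS15], finds $\Omega(d)$ such examples whose contents can be varied without changing the summary.

We fill these examples with a hidden chain of $k$ links. As in Woodworth and Srebro [WS16], a link is invisible until a query comes close to it. Each link needs curvature about $k^2$ and receives about $d/k$ examples, which accounts for the factor $k^3$.

For the upper bound, we show that near any starting point the sample misjudges the curvature by more than a constant factor plus $k^2$ in only $O(k)$ orthogonal directions. The solver discovers these directions as it runs. Outside them it takes proximal steps in the manner of Monteiro and Svaiter [MS13], computed by the Bregman gradient method [LFN18]. The momentum point is the centroid of a Gaussian measure restricted by cutting planes, so each bad direction adds only $O(\log M)$ iterations.

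Several ideas here have precedents. Conjugate gradients treats outlying eigenvalues at additive cost [AL86]. Karmarkar, O'Carroll and Sidford [KOS26] alternate between making progress and learning a direction of large norm. Centroids of version spaces are used in learning theory [GNT04]. Cubic rates for non-quadratic functions are the subject of a question of Guzmán [Guz15], and we claim no priority for coupling acceleration with a center of a localization set.

### 1.4 Paper Organization

Section 2 collects notation and standard facts. Section 3 constructs the hard data sets. Sections 4 and 5 prove Theorems 7 and 5. Section 6 gives the solver assuming a good sample, and Section 7 shows that such a sample exists, proving Theorem 6.

## 2 Notation

An unmarked norm is Euclidean. The leverage scores are $\sigma_i=a_i^\top(A^\top A)^{-1}a_i$, and they sum to $d$. The Bregman divergence of $f$ is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. A *sample* $\mathcal S$ contains each $i\in[n]$ independently with probability $p_i$.

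We use five standard facts.

**(F1)** If $p_i\ge\min\{1,C\sigma_i\log(d/\delta)\}$ for all $i$, then with probability at least $1-\delta$,
$$\tfrac23A^\top A\preceq\sum_{i\in\mathcal S}a_ia_i^\top/p_i\preceq\tfrac43A^\top A .$$
This follows from the matrix Chernoff bound; see [CLM+15].

**(F2)** Let $X\in\mathbb R^n_{\ge0}$ satisfy $X_i/p_i\le\beta$ whenever $p_i<1$. Write $\Sigma X=\sum_iX_i$ and $\tilde\Sigma X=\sum_{i\in\mathcal S}X_i/p_i$. By the scalar Chernoff bound, each of the events $\Sigma X>2\tilde\Sigma X+u$ and $\tilde\Sigma X>2\Sigma X+u$ has probability at most $e^{-u/(2\beta)}$.

**(F3)** For nonzero rows $a_i$, the Euclidean unit ball is covered by $\exp(O(\lambda^{-2}\log n))$ sets of diameter $\lambda$ in the norm $|h|_\infty=\max_i|a_i^\top h|/\|a_i\|$. This is the dual Sudakov inequality [LT91, (3.15)].

**(F4)** A halfspace whose boundary passes through the centroid of a log-concave density has mass between $1/e$ and $1-1/e$ [LV07].

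**(F5)** For every sufficiently large $w$, there is a $100$-regular multigraph on $w$ vertices whose adjacency eigenvalues, other than the largest, lie in $[-25,25]$ [Fri08]. We view it as having $100$ arcs out of each vertex.

## 3 Data Sets That Share a Summary

All examples use the loss
$$\psi(s)=\frac{s^2}{2M}+\Big(M-\frac1M\Big)\phi(s),$$
where $\phi$ is the $C^2$ function with $\phi(s)=0$ for $s\le0$ and $\phi''(s)=\min\{s,1\}$ for $s\ge0$. Then $\psi''$ is monotone with values in $[1/M,M]$, and $\phi(s)\ge\frac12(s-1)_+^2$.

The construction has positive integer parameters $k,w,N,\rho$, where $k$ divides $w$ and $2w\le d$. Take the graph in (F5) and split its vertices into $k$ equal *classes*. An arc belongs to the class of its tail. Put
$$B=\Big\lfloor\frac d{2w}\Big\rfloor,\qquad t=\Big\lfloor\frac d{6k}\Big\rfloor,\qquad q=\frac{200w}k,\qquad\mu=\frac{tNk}w .$$

**Coordinates.** There are $B$ *blocks*, each with one coordinate per vertex. There are also $kt$ *slots*, $t$ for each class, and each slot owns three coordinates. Any remaining coordinates are unused.

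**Cells.** Each slot has $BN$ *cells*, numbered $1,\dots,BN$, of which $N$ belong to each block. A cell holds one of $q$ symbols: one of the $q/2$ arcs in its slot's class, or one of $q/2$ blanks. We identify a data set with its array of symbols.

**Rows.** Cell $j$ of slot $i$ contributes the two rows $z_{ij}+\xi$ and $z_{ij}-\xi$. Here $z_{ij}$ equals $(1,-j,j^2)$ on the coordinates of slot $i$ and zero elsewhere. If the cell holds the arc $u\to v$, then $\xi=e_u-e_v$ in the cell's block. If it holds a blank, then $\xi=0$.

We also add one *fixed row* per coordinate. It is the corresponding unit vector, multiplied by $\lceil\sqrt\mu\rceil$ for a vertex coordinate and by $\rho$ otherwise.

**Selecting cells.** Given $\theta\ge2$, $y\le1$ and a positive integer $j_i$ for each slot, let $x(\theta,y)$ equal
$$(y-\theta j_i^2,\ -2\theta j_i,\ -\theta)$$
on slot $i$, and $-\theta$ on all other coordinates. Every coordinate is negative. Both rows $a$ of cell $j$ in slot $i$ satisfy
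$$a^\top x(\theta,y)=y-\theta(j-j_i)^2. \tag{1}$$
This point singles out cell $j_i$, or no cell if $j_i=BN+1$.

The next lemma finds cells that a short summary leaves undetermined, at most one per slot.

**Lemma 8.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $N\ge C_\eta q$, and let $\mathcal C\subseteq([q]^N)^m$ have density at least $e^{-\eta^2Nm/2}$. Then there are a set $I\subseteq[m]$ with $|I|\ge(1-\eta)m$, positions $l_i\in[N]$, and sets $V_i\subseteq[q]$ with $|V_i|\ge(1-\eta)q$, such that*
$$\prod_{i\in I}V_i\subseteq\{(\omega_{i,l_i})_{i\in I}:\omega\in\mathcal C\}.$$

*Proof.* Call $I$ *shattered* if such positions and sets exist. Let $\delta(m,s)$ be the largest density of a family that shatters no set of size $s$. Then $\delta(m,0)=0$, and $\delta(0,s)=1$ for $s\ge1$.

Take such a family. For each prefix in $([q]^N)^{m-1}$ that occurs, consider its set of extensions in $[q]^N$. If every position takes fewer than $(1-\eta)q$ values in this set, the set has density at most $e^{-\eta N}$. Otherwise, label the prefix by a position that takes at least $(1-\eta)q$ values, together with its set of values.

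There are at most $N2^q$ labels. The prefixes with a given label shatter no set of size $s-1$, since $m$ could be added to such a set. The set of all prefixes shatters no set of size $s$. Hence
$$\delta(m,s)\le e^{-\eta N}\delta(m-1,s)+N2^q\,\delta(m-1,s-1),$$
and by induction
$$\delta(m,s)\le\sum_{i<s}\binom mi(N2^q)^ie^{-\eta N(m-i)} .$$
For $s=\lceil(1-\eta)m\rceil$, this is at most $(2N2^q)^me^{-\eta^2Nm}$. That is less than $e^{-\eta^2Nm/2}$ when $C_\eta$ is large. ∎

**Lemma 9.** *Suppose $N\ge Cq$ and $t\ge C\log(dN)$, and every data set has a summary of at most $cBktN$ bits. Then there are a collection $\mathcal C$ of data sets, a set of selected cells lying in one block and in distinct slots, and a vertex set $W$, with the following properties.*

*(a) All members of $\mathcal C$ have the same summary and the same matrix $H=A^\top A$. This matrix has no entries between the vertex coordinates and the others. It lies between $\mu I$ and $10\mu I$ on the former, and is at least $\rho^2I$ on the latter.*

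*(b) Each selected cell has a set of permitted arcs. Every way of making each selected cell blank, or giving it a permitted arc, occurs in some member of $\mathcal C$.*

*(c) We have $|W|\ge0.98w$, and every vertex of $W$ has at least $50$ arcs into $W$. Every arc with tail in $W$ is permitted in at least $t/2$ selected cells.*

*Proof.* For each block, class and symbol, count the cells that hold the symbol. In a uniformly random data set, each count is binomial with mean $tN/q\ge t$. There are $Bkq\le100d$ counts. By the Chernoff bound, at least half of all data sets have every count at most $2tN/q=\mu/100$.

Group these data sets by their summary and their counts, and let $\mathcal C$ be a largest group. Put $\eta=1/60000$. For suitable $c$ and $C$, the density of $\mathcal C$ is at least
$$2^{-cBktN-2}(tN+1)^{-Bkq}\ge e^{-\eta^2BktN/2}.$$

A cell contributes $2z_{ij}z_{ij}^\top+2\xi\xi^\top$ to $A^\top A$, so the counts determine this matrix. Within a block, $\sum\xi\xi^\top$ is the Laplacian of a graph with degrees at most $2\mu$, and so has norm at most $4\mu$. Adding the fixed rows proves (a).

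The projection of $\mathcal C$ onto the cells of some block has density at least $e^{-\eta^2ktN/2}$. Apply Lemma 8 to this projection with $m=kt$. Select the cells it gives, and permit the arcs in $V_i$. Each $V_i$ contains a blank because $|V_i|>q/2$. This proves (b).

Consider the pairs formed by a slot and an arc of its class. In all but a $3\eta$ fraction of them, the slot has a selected cell that permits the arc. So at most a $6\eta$ fraction of arcs are permitted fewer than $t/2$ times. These arcs have at most $w/100$ tails.

Start with a set $X_0$ of $\lfloor w/100\rfloor$ vertices containing those tails. Repeatedly add any vertex with more than $50$ arcs into the current set $X$. If $|X|$ reached $2|X_0|$, then $X$ would contain more than $50|X|$ arcs. But (F5) bounds the number of arcs in $X$ by $100|X|^2/w+25|X|\le27|X|$. The process therefore stops earlier, and the complement $W$ satisfies (c). ∎

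From now on, $x(\theta,y)$ singles out exactly the selected cells, and vertices refer to coordinates in their block.

## 4 Size of a Hessian Approximation

*Proof of Theorem 7.* Take $k=\rho=1$, let $w$ be a large absolute constant, and put $N=\lfloor M^2w/(21K)\rfloor$. The conditions on $N$ and $t$ in Lemma 9 hold, and $BtN=\Omega(d^2M^2/K)$. Suppose the summaries are short enough for that lemma to apply.

Choose an arc $u\to v$ with $u\in W$ and $v\ne u$. One exists because (F5) bounds each diagonal entry of the adjacency matrix by $100/w+25$. Compare two members of $\mathcal C$. In the first, all selected cells are blank. In the second, at least $t/2$ of them hold this arc.

At $x(2,1)$, equation (1) gives curvature $M$ on the rows of selected cells and $1/M$ on all other rows. The $(u,u)$ entry of the Hessian is therefore at most $10\mu/M$ for the first data set and at least $Mt$ for the second. The ratio is at least $M^2w/(10N)>K$. No function is a $K$-approximation of both, although they have the same summary.

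For the converse, round each $\psi_i''(a_i^\top x)$ down to a number of the form $2^j/M$, and let $\Psi(x)$ be the diagonal matrix of these numbers. By monotonicity, $\Psi(x)$ is determined by the signs of $O(n\log M)$ affine functions of $x$. It thus takes $(nM)^{O(d)}$ values.

For each value $\Psi$, row $i$ of $(\Psi+\frac KMI)^{1/2}A$ has leverage score at most $2M^2\sigma_i/K$. By (F1) and a union bound, one sample of $O(d^2M^2\log(nM)/K)$ rows approximates all these matrices. Put
$$\tilde F(x)=\frac1{6K}\sum_{i\in\mathcal S}\frac1{p_i}\Big(\psi_i(a_i^\top x)+\frac K{2M}(a_i^\top x)^2\Big).$$
Since $\Psi\preceq\Psi+\frac KMI\preceq2K\Psi$, we obtain $\frac1{18K}\nabla^2F\preceq\nabla^2\tilde F\preceq\nabla^2F$. ∎

## 5 Lower Bound for Arbitrary Local Solvers

We now prove Theorem 5. Set
$$\ell=\lceil C\log(M\Lambda)\rceil,\qquad k=(T+1)\ell,\qquad\gamma=500k^2 .$$
Let $w$ be the smallest multiple of $k$ that is at least $C'\Lambda^2M^6$, where $C'\ge2\cdot10^8$ is large enough for (F5). We choose the constants so that $2^\ell\ge w$ and so that $k\ell/M$ is at most a small constant. Finally, put
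$$N=\Big\lfloor\frac{M^2w}{4000\,\ell^2k^3}\Big\rfloor,\qquad\rho=\big\lceil12\Lambda\gamma\sqrt\mu\,(BN)^2\big\rceil .$$

The conditions on $N$ and $t$ in Lemma 9 hold, and
$$BktN=\Omega\!\left(\frac{d^2M^2}{\ell^2k^3}\right)=\Omega\!\left(\frac{d^2M^2}{T^3\ell^5}\right).$$
Suppose the summaries are short enough for that lemma to apply. We construct one request, and a distribution on $\mathcal C$, on which the solver fails.

### 5.1 The Request

Fix $v_0\in W$. Let $x_0=x(10\Lambda\gamma,-2)$. Choose $b$, supported on the fixed rows, so that
$$A^\top b=\frac1MHx_0+\frac{\mu\gamma}Me_{v_0}.$$
This request is the same for all members of $\mathcal C$. Every row has negative inner product with $x_0$, so
$$f(h):=\frac M\mu\big(F_b(x_0+h)-F_b(x_0)\big)=\frac{h^\top Hh}{2\mu}-\gamma h_{v_0}+\frac{M^2-1}\mu\sum_i\phi\big(a_i^\top(x_0+h)\big). \tag{2}$$

Since $\phi\ge0$ and $|h_{v_0}|\le\|h\|_A/\sqrt\mu$, the inequality $f(h)\le0$ implies $\|h\|_A\le2\gamma\sqrt\mu$. This applies to the minimizer and to any successful output. Hence every query, and any successful output, has its displacement from $x_0$ in
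$$\mathcal B=\{h:\|h\|_A\le2\Lambda\gamma\sqrt\mu\}.$$

For $h\in\mathcal B$, Lemma 9(a) shows that the vertex part of $h$ has norm at most $2\Lambda\gamma$. Every other coordinate has magnitude at most $1/(6(BN)^2)$, so $|z_{ij}^\top h|\le1/2$ for all cells.

By (1), the argument of $\phi$ in (2) is then strictly negative for fixed rows, unselected cells and blank cells. A selected cell holding $u\to v$ contributes
$$\sum_\pm\phi\big(-2+z_{ij}^\top h\pm(h_u-h_v)\big) \tag{3}$$
to the sum. This vanishes in a neighborhood of $h$ if $|h_u-h_v|\le1$, and it is at least $\frac12(|h_u-h_v|-4)_+^2$.

### 5.2 The Hidden Chain

Let $v_0,v_1,\dots,v_k$ be a random walk in the subgraph induced by $W$.

**Lemma 10.** *Given the first $j$ steps, any $v_{j'}$ with $j'\ge j+\ell$ equals a given vertex with probability at most $4/w$. With probability at least $9/10$, no class is visited more than $\ell^2$ times.*

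*Proof.* By interlacing, the adjacency eigenvalues of the induced subgraph, other than the largest, lie in $[-25,25]$. Its degrees lie in $[50,100]$. By the Courant–Fischer theorem, the corresponding eigenvalues of its normalized adjacency matrix lie in $[-\frac12,\frac12]$. The transition probabilities after at least $\ell$ steps are thus at most $2/|W|+\sqrt2\cdot2^{-\ell}\le4/w$.

Fix a class and a residue modulo $\ell$. After the first time with that residue, there are at most $k/\ell$ more. At each of them, the walk is in the class with probability at most $4/k$, conditionally on the earlier ones. The probability of $\ell$ such visits is at most $(4/\ell)^\ell$. A union bound over the $k\ell$ choices finishes the proof. ∎

Put $r=\lfloor t/(2\ell^2)\rfloor$. For $j=1,\dots,k$, assign the arc used in step $j$ to the first $r$ unused selected cells that permit it. Call these cells *link $j$*. If fewer than $r$ remain, leave the link empty. By Lemmas 9(c) and 10, no link is empty with probability at least $9/10$.

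Make all other selected cells blank, and choose a member of $\mathcal C$ with these contents. On $\mathcal B$, the values and derivatives of $f$ depend only on the links. The first $j$ links depend only on the first $j$ steps of the walk.

**Lemma 11.** *If no link is empty, every output $x_0+h$ that halves the error has $|h_{v_k}|>1/2$.*

*Proof.* Let $h^\circ$ equal $\alpha=\gamma/(20k)$ on the visited vertices and zero elsewhere. It lies in $\mathcal B$ and makes every term (3) vanish. Therefore
$$\min f\le f(h^\circ)\le5(k+1)\alpha^2-\gamma\alpha\le-\frac{\gamma^2}{40k}=-12.5\,k\gamma .$$
A successful output has $h\in\mathcal B$ and $f(h)\le-6.25\,k\gamma$.

The choice of $N$ gives
$$\frac{(M^2-1)r}\mu\ge\frac{M^2w}{8\ell^2Nk}\ge\gamma .$$
Write $\delta_j=|h_{v_{j-1}}-h_{v_j}|$, so that $h_{v_0}\le h_{v_k}+\sum_j\delta_j$. By (2) and (3),
$$f(h)\ge-\gamma h_{v_k}+\gamma\sum_{j=1}^k\Big(\tfrac12(\delta_j-4)_+^2-\delta_j\Big)\ge-\gamma h_{v_k}-4.5\,k\gamma .$$
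If $|h_{v_k}|\le1/2$, this is at least $-5k\gamma$, a contradiction. ∎

### 5.3 Proof of Theorem 5

All parameters are bounded by a polynomial in $d$. The point $h^\circ$ gives $\min f\le-12.5\,k\gamma$ whether or not a link is empty, and (2) gives $\min f\ge-\gamma^2/2$. Since $\mu\ge t\ge M$, the request is $d^C$-bounded.

Fix the solver's coins. Consider an *ideal run*, in which query $i$ is answered from (2) with the sum restricted to the rows of links $1,\dots,i\ell$. Let $h^{(1)},\dots,h^{(T)}$ be the displacements of its queries, and let $h^{(T+1)}$ be that of its output. Then $h^{(i)}$ depends only on the first $(i-1)\ell$ steps of the walk.

Let $\mathcal E$ be the event that, for some $i\le T+1$ and some $j\ge i\ell$, we have $h^{(i)}\in\mathcal B$ and $|h^{(i)}_{v_j}|>1/2$. A vector in $\mathcal B$ has at most $16\Lambda^2\gamma^2$ vertex coordinates of magnitude above $1/2$. By Lemma 10,
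$$\Pr[\mathcal E]\le k^2\cdot16\Lambda^2\gamma^2\cdot\frac4w\le\frac1{10}.$$

Suppose $\mathcal E$ fails. We claim that the real and ideal runs agree. If they agree before query $i$, then $h^{(i)}$ is a real query and lies in $\mathcal B$. Both endpoints of every link $j>i\ell$ have coordinates of magnitude at most $1/2$. These links vanish near $h^{(i)}$, so the two answers agree.

The outputs therefore agree as well. Since $k=(T+1)\ell$, the output either lies outside $\mathcal B$ or has $|h_{v_k}|\le1/2$. By Lemma 11, the solver succeeds only if $\mathcal E$ holds or a link is empty. This has probability at most $1/5$.

Averaging over the coins gives a member of $\mathcal C$ on which the success probability is at most $1/5$, contradicting Definition 2. ∎

The same proof applies if each evaluation also returns the full Hessian.

## 6 ERM Algorithm Given a Good Sample

We turn to Theorem 6, and reuse letters from the lower bound with new meanings. Discard zero rows and multiply the objective by $M$, so that $1\le\psi_i''\le M^2$.

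The summary has two parts. By (F1), the first consists of $O(d\log n)$ weighted rows, forming a matrix $A_0$ with $\frac12A^\top A\preceq A_0^\top A_0\preceq A^\top A$. We work in coordinates where $A_0^\top A_0=I$. Thus $I\preceq A^\top A\preceq2I$, and $F_b$ is $1$-strongly convex. The second part is a sample $\mathcal S$, which defines
$$\tilde F(x)=\sum_{i\in\mathcal S}\psi_i(a_i^\top x)/p_i .$$

Put $\kappa=4M^2$ and $L=k^2$. With absolute constants $C_1,C_2,C_3$ chosen in this order, put
$$Q=\lceil C_1k\log M\rceil,\qquad\Gamma=M^{C_2},\qquad J=\lceil C_3\log M\rceil,\qquad\epsilon=\frac1{256\kappa(J+2)} .$$

**Definition 12 (Good Sample).** A pair $(x,y)$ is *bad at scale $\Delta$* if
$$D_F(y,x)>2D_{\tilde F}(y,x)+\tfrac L2\|y-x\|^2+\epsilon\Delta ,$$
or if this holds with $F$ and $\tilde F$ exchanged. The sample is *good at scale $\Delta$* if both of the following hold.

1. $\sum_{i\in\mathcal S}a_ia_i^\top/p_i\preceq4I$.
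2. No ball of radius $\Gamma\sqrt\Delta$, with center of norm at most $R$, contains $2k$ bad pairs whose differences $y-x$ are mutually orthogonal.

For a good sample, both $F$ and $\tilde F$ are $\kappa$-smooth.

The solver first computes $g_0=\|\nabla F_b(x_0)\|$. It runs the procedure below for each power of two $\Delta\in[g_0^2/(4\kappa),\,g_0^2/2]$, and returns the best point found. Since $g_0^2/(2\kappa)\le\mathrm{err}(x_0)\le g_0^2/2$, one of these $O(\log M)$ scales satisfies $\Delta\le\mathrm{err}(x_0)<2\Delta$.

Replacing $F_b(x)$ by $F_b(\sqrt\Delta x)/\Delta$, and likewise for $\tilde F$, preserves the curvature bounds. So we describe the procedure for $\Delta=1$, where $g_0\le2\sqrt\kappa$. For a subspace $U$, let $P_U^\perp$ be the projection onto its orthogonal complement.

> **Algorithm 1: $\mathtt{Prox}(x,U)$**
>
> Let $G(y)=F_b(y)+\frac L2\|y-x\|^2$, $\ \tilde G(y)=\tilde F(y)+\frac L2\|y\|^2$, and $y_0=x$.
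>
> For $s=0,\dots,J$:
> 1. Let $y_{s+1}$ minimize $\langle\nabla G(y_s),y\rangle+2D_{\tilde G}(y,y_s)$ over $y\in x+U^\perp$.
> 2. If $(y_j,y_{s+1})$ is bad for some $j\le s$, return this pair.
>
> Return the point $y_J$.

> **Algorithm 2: $\mathtt{Halve}(x_0)$**
>
> Let $\bar x=x_0$, $U=\{0\}$ and $\mathcal K=\mathbb R^d$. Let $\pi=N(x_0,\tau^2I)$, where $\tau^{-2}=16k\ln(4Q)$.
>
> Repeat $Q$ times:
> 1. Let $z$ be the centroid of $\pi$ restricted to $\mathcal K$. Call $\mathtt{Prox}(x,U)$ at $x=(1-\frac1k)\bar x+\frac1kz$.
> 2. If it returns a pair, enlarge $U$ by the difference of the pair.
> 3. If it returns a point $y$ with $F_b(y)\le F_b(\bar x)-\frac1{4k}$, set $\bar x=y$.
> 4. If it returns any other point $y$, make a *cut*: intersect $\mathcal K$ with $\{v:\langle\nabla F_b(y),v-z\rangle\le0\}$.
>
> Return $\bar x$.

A call to $\mathtt{Prox}$ takes at most $J+2$ evaluations, which also suffice to test all its pairs. In the next three lemmas, the sample is good at the current scale.

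**Lemma 13.** *Every point evaluated by $\mathtt{Halve}$ lies within $M^{O(1)}\sqrt Q$ of $x_0$, where the exponent does not depend on $C_1,C_2,C_3$.*

*Proof.* Since $F_b(\bar x)\le F_b(x_0)$, strong convexity gives $\|\bar x-x_0\|\le2g_0$. By (F4), $\pi(\mathcal K)\ge e^{-Q}$. For every vector $v$, Jensen's inequality gives
$$e^{\langle v,z-x_0\rangle}\le e^{\tau^2\|v\|^2/2}/\pi(\mathcal K).$$
Hence $\|z-x_0\|\le\tau\sqrt{2Q}\le\sqrt Q$. This bounds $\|x-x_0\|$, and by smoothness it bounds $\|\nabla F_b(x)\|$.

Within $\mathtt{Prox}$, a pair that is not bad satisfies
$$D_G\le2D_{\tilde G}+\epsilon,\qquad D_{\tilde G}\le2D_G+\epsilon. \tag{4}$$
Until a bad pair is found, the first inequality and the choice of $y_{s+1}$ give
$$G(y_{s+1})\le G(y_s)+\epsilon. \tag{5}$$
So every $y_s$ from which a step is taken has $G(y_s)\le G(x)+1$, and thus $\|y_s-x\|\le2\|\nabla F_b(x)\|+2$. Finally, $\tilde G$ is $1$-strongly convex, so $\|y_{s+1}-y_s\|\le\|\nabla G(y_s)\|$. ∎

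We choose $C_2$ so that all these points lie within $\Gamma$ of $x_0$. The differences added to $U$ are nonzero and mutually orthogonal. By Definition 12, step 2 of $\mathtt{Halve}$ occurs fewer than $2k$ times.

**Lemma 14.** *For $C_3$ large enough, any point $y$ returned by $\mathtt{Prox}$ satisfies*
$$\|P_U^\perp\nabla F_b(y)+L(y-x)\|\le1/2 .$$

*Proof.* Write $D=D_{\tilde G}$ and $u=y_{J+1}$. Optimality of $y_{s+1}$ gives the three-point identity
$$\langle\nabla G(y_s),y_{s+1}-u\rangle+2D(y_{s+1},y_s)=2D(u,y_s)-2D(u,y_{s+1}).$$
Combining it with (4) for the pair $(y_s,y_{s+1})$ yields
$$G(y_{s+1})\le G(u)-D_G(u,y_s)+2D(u,y_s)-2D(u,y_{s+1})+\epsilon .$$
By (5), $G(u)\le G(y_{s+1})+J\epsilon$. By (4), $D_G(u,y_s)\ge\frac12D(u,y_s)-\frac\epsilon2$. Therefore
$$D(u,y_{s+1})\le\tfrac34D(u,y_s)+\tfrac12(J+2)\epsilon .$$

Since $D(u,y_0)\le4\kappa\Gamma^2$, a large enough $C_3$ gives
$$D(u,y_J)\le(3/4)^J\cdot4\kappa\Gamma^2+2(J+2)\epsilon\le\frac1{64\kappa}.$$
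Optimality of $u$ says that $P_U^\perp\nabla G(y_J)=-2P_U^\perp(\nabla\tilde G(u)-\nabla\tilde G(y_J))$. As $\tilde G$ is convex and $2\kappa$-smooth, the squared norm of this vector is at most $16\kappa D(u,y_J)\le1/4$. ∎

**Lemma 15.** *For $C_1$ large enough, if $\mathrm{err}(x_0)<2$ then $\mathtt{Halve}$ returns a point of error at most $1/2$.*

*Proof.* Suppose that $\mathrm{err}(\bar x)>1/2$ throughout. Step 3 occurs at most $8k$ times and step 2 fewer than $2k$ times. We bound the number of cuts.

Consider one cut. Let $g=\nabla F_b(y)$ and $p=\|P_U^\perp g\|$. Let $\varphi(v)=F_b(y)+\langle g,v-y\rangle$, which is a lower bound on $F_b$. Since $x-y\in U^\perp$, Lemma 14 gives
$$\varphi(x)\ge F_b(y)+\frac{p^2-1/4}{2L}.$$
We also have $z=kx-(k-1)\bar x$ and $F_b(y)>F_b(\bar x)-1/(4k)$. Hence
$$\varphi(z)=k\varphi(x)-(k-1)\varphi(\bar x)\ge F_b(\bar x)-\frac38+\frac{p^2}{2k}.$$
Subtracting $\varphi(x_*)\le F_b(x_*)$, we obtain
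$$\langle g,z-x_*\rangle\ge\frac18+\frac{p^2}{2k}\ge\frac1{16}+\frac p{\sqrt{8k}}. \tag{6}$$

Now let $U$ and $\mathcal K$ have their final values. Since $U$ only grows, (6) remains true with $p$ replaced by $\|P_U^\perp g\|$ for the final $U$. By Lemma 13, all cut gradients have norm at most $g_{\max}=M^{O(1)}\sqrt Q$. Let $\mathcal Z$ be the symmetric set of vectors $\xi$ such that
$$\|\xi-P_U^\perp\xi\|\le\frac1{16g_{\max}},\qquad|\langle P_U^\perp g,\xi\rangle|\le\frac{\|P_U^\perp g\|}{\sqrt{8k}}\quad\text{for every cut gradient }g .$$
By (6), $x_*+\mathcal Z\subseteq\mathcal K$.

For $\xi\sim N(0,\tau^2I)$, the first condition has probability at least $(QM)^{-O(k)}$, because $\dim U<2k$. The remaining conditions are independent of the first. Each fails with probability at most $2e^{-1/(16k\tau^2)}=1/(2Q)$, so they all hold with probability at least $1/2$.

Shifting a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/(2\tau^2)}$. Since $\|x_*-x_0\|^2\le4$, we conclude that
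$$\pi(\mathcal K)\ge e^{-2/\tau^2}(QM)^{-O(k)}=(QM)^{-O(k)}.$$

By (6), each cut has $g\ne0$. By (F4), it multiplies $\pi(\mathcal K)$ by at most $1-1/e$. There are therefore $O(k\log(QM))$ cuts. For $C_1$ large, the three kinds of step total fewer than $Q$, a contradiction. ∎

## 7 Obtaining a Good Sample

Let
$$E=d\log(nR),\qquad\nu=\frac{ck^3}{M^2E},$$
where $c$ is a small constant. Let $p_i$ be $\min\{1,\max\{\|a_i\|^2/\nu,\,1/n\}\}$, rounded up to a power of two. In our coordinates $\sigma_i\le\|a_i\|^2\le2\sigma_i$, so this is leverage score sampling.

By (F1) and Markov's inequality, with probability at least $1/2$ the sample has $O(d/\nu)$ elements and satisfies condition 1 of Definition 12. It remains to prove condition 2.

**Lemma 16.** *Fix $\Delta\in[(nR)^{-O(1)},(nR)^{O(1)}]$. The probability that the sample satisfies condition 1 but is not good at scale $\Delta$ is at most $e^{-E}$.*

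*Proof.* Rescale to $\Delta=1$. The centers of the balls then have norm at most $(nR)^{O(1)}$. Under condition 1, every bad pair has $\|y-x\|^2\ge\epsilon/\kappa$.

Call $(x_j,y_j)_{j\in[k]}$ *admissible* if its points lie in one of these balls and the differences $y_j-x_j$ are mutually orthogonal, with squared norms at least $\epsilon/\kappa$. For such a tuple, define $Z\in\mathbb R^n$ by
$$Z_i=\sum_{j\in[k]}r_j\,D_{\psi_i}(a_i^\top y_j,a_i^\top x_j),\qquad r_j=\|y_j-x_j\|^{-2}.$$
Orthogonality gives $0\le Z_i\le M^2\|a_i\|^2$, a bound that does not grow with $k$.

Among $2k$ bad pairs, $k$ are bad in the same direction. If condition 2 fails, then in the notation of (F2) some admissible tuple satisfies
$$\Sigma Z>2\tilde\Sigma Z+k^3/2\qquad\text{or}\qquad\tilde\Sigma Z>2\Sigma Z+k^3/2. \tag{7}$$
A single fine net over the tuples would have size $e^{O(kE)}$ and would lose a factor $k$. We use two nets instead.

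**The nets.** Measure the vectors $Z$ in the norm $\|Z\|_*=\max_i|Z_i|/\|a_i\|^2$. Both partial derivatives of $D_{\psi_i}(\alpha,\beta)$ have magnitude at most $M^2|\alpha-\beta|$. Suppose two admissible tuples have corresponding points within $\lambda$ in the norm $|\cdot|_\infty$ of (F3), and corresponding $r_j$ within $\lambda$. Since $k$, $\Gamma$ and $1/\epsilon$ are all at most $M^{O(1)}$, their vectors are within $M^{O(1)}\lambda$ in $\|\cdot\|_*$.

Since $|\cdot|_\infty\le\|\cdot\|$, Euclidean nets for the $2k$ points give a *fine* net for the vectors $Z$. It has accuracy $\eta_2=1/(100d)$ and size $e^{O(kE)}$.

For a *coarse* net of accuracy $\eta_1=M^2/k$, it suffices to take $\lambda=M^{-O(1)}$. First choose the center of the ball to Euclidean accuracy $1$, in $e^{O(E)}$ ways. Then apply (F3) to each of the $2k$ displacements from this center, and round the $r_j$. The number of choices is
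$$\exp\big(O(E)+M^{O(1)}\log n\big)=e^{O(E)},$$
because $d\ge M^C$.

**The decomposition.** Given an admissible $Z$, let $Z'$ and $Z''$ be its coarse and fine approximations. Put
$$X_i=(Z_i'-\eta_1\|a_i\|^2)_+,\qquad Y_i=(Z_i''-\eta_2\|a_i\|^2-X_i)_+ .$$
Then
$$0\le X_i\le M^2\|a_i\|^2,\qquad0\le Y_i\le\frac{2M^2}k\|a_i\|^2,\qquad0\le Z_i-X_i-Y_i\le2\eta_2\|a_i\|^2 .$$
There are $e^{O(E)}$ possible vectors $X$ and $e^{O(kE)}$ possible vectors $Y$. Neither collection depends on the sample.

**The union bound.** Apply (F2) with $u=k^3/8$, using $\|a_i\|^2/p_i\le\nu$ whenever $p_i<1$. For each $X$, the failure probability is at most $2e^{-E/(16c)}$. For each $Y$, it is at most $2e^{-kE/(32c)}$. When $c$ is small, none fails with probability at least $1-e^{-E}$.

The remainder $Z-X-Y$ contributes at most $4d\eta_2$ to $\Sigma$. Under condition 1, it contributes at most $8d\eta_2$ to $\tilde\Sigma$. Every admissible $Z$ therefore satisfies
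$$\Sigma Z\le2\tilde\Sigma Z+k^3/4+0.08,\qquad\tilde\Sigma Z\le2\Sigma Z+k^3/4+0.08,$$
which excludes (7). ∎

*Proof of Theorem 6.* Over all $R$-bounded requests, the solver uses $O(\log(nR))$ scales, all in the range of Lemma 16. By a union bound, some sample of size
$$O(d/\nu)=O\big(d^2M^2\log(nR)/k^3\big)$$
is good at all of them. This size dominates that of the first part of the summary. The sampling probabilities in both parts can be taken to be powers of two that are at least $1/n$, so each weight takes $O(\log n)$ bits.

At the scale with $\Delta\le\mathrm{err}(x_0)<2\Delta$, Lemma 15 gives error at most $\Delta/2\le\mathrm{err}(x_0)/2$. The total number of evaluations is
$$O(\log M)\cdot Q\cdot(J+2)=O(k\log^3M).$$
Every evaluated point lies within $\Gamma\sqrt\Delta\le\Gamma g_0\le\Gamma\kappa\|x_0-x_*\|$ of $x_0$. Since $\|\cdot\|$ and $\|\cdot\|_A$ differ by at most a factor $\sqrt2$, the scheme is $M^{O(1)}$-local. ∎
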